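# Return Probabilities and Integer Partitions: Sharp Limits of the Gaussian Fingerprint Kernel

Claude

*Autonomous unpublished manuscript*

***Abstract*—The anomaly detector *Nadege* of Lesfari and Giroire describes each node of a host's activity graph by its random-walk return probabilities, and compares hosts through a kernel mean embedding. We study the Gaussian kernel on these intrinsic features, without the contextual ones. We ask with what margin it can realize all labellings of $N$ hosts, and how many explicit features approximate it to error $\varepsilon$.**

**We determine both quantities, including the leading constant in the exponent. For five-layer activity graphs, the best margin is $N^{-(0.2037\ldots+o(1))\ln N}$ and the optimal number of features is $\exp((1.566\ldots+o(1))\sqrt{\ln(1/\varepsilon)})$. This holds when the walk length, the bandwidth and its inverse are at most polylogarithmic, and the walks are not too short. We prove corresponding laws for general weighted graphs. In contrast, a Laplacian kernel on the same fingerprints attains the nearly optimal margin $N^{-1/2-o(1)}$.**

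## I. Introduction

Graph kernels let margin-based classifiers operate on structured data. Their power is often measured by which graphs they distinguish. A classifier needs more than distinct embeddings, since its regularization, numerical precision and generalization guarantees depend on the margin.

*Nadege* [14] brings graph kernels to network security. It merges the flows of a host into a layered activity graph and, following RetGK [18], assigns each node a vector of return probabilities. It then averages a Gaussian kernel over pairs of nodes and approximates the result with random features. Two improvements suggest themselves: longer walks might discriminate better, and better features might reduce the cost.

This paper determines how far both can go in the ranges stated below. The answers come from counting integer partitions. Our contributions are the following.

- For activity graphs with any fixed number (at least three) of layers, we find the logarithmic asymptotics of the best margin and of the optimal feature dimension (Theorem 1). The margin is superpolynomially small. The dimension is below every power of $1/\varepsilon$ and above every power of $\ln(1/\varepsilon)$. The upper bounds cover all polylogarithmic walk lengths and bandwidths. The matching examples need sufficiently long walks.
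- For general weighted graphs and sufficiently long polylogarithmic walks, we prove sharp laws with an extra $\ln\ln$ factor (Theorem 2).
- We show that the Gaussian causes the loss of margin. A Laplacian kernel, or a sufficiently tiny bandwidth, removes it (Theorem 3).

Section II discusses earlier work. Section III states the results, Section IV evaluates them for *Nadege*, and Section V concludes. Proofs are in Appendix VI.

## II. Related work

**Return-probability kernels.** Zhang et al. [18] introduced these kernels and related their features to the spectrum. Both [18] and [14] use random features, whose standard guarantee needs order $\varepsilon^{-2}$ coordinates. On unrestricted inputs this dependence is essentially necessary, see [15]. Flora et al. [8] study which graphs truncated walk encodings distinguish. Franks et al. [9] advocate margins as a measure of expressivity and analyze Weisfeiler–Leman kernels. We know of no earlier matching bounds on the margin or feature dimension of a return-probability kernel.

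**Smooth kernels.** The closest result is due to Belkin [4]: in a fixed Euclidean dimension, smooth radial kernels shatter only polylogarithmically many points, as a function of the inverse margin. Taylor features [6] and optimal polynomial approximations [1] also depend on the ambient dimension. Their general bounds are powers of $1/\varepsilon$ once the dimension and the squared diameter are both of order $\ln(1/\varepsilon)$, a regime that our theorems cover. Other work treats algebraic varieties [2] and Gaussian measures on Hilbert spaces [16]. In our setting the geometry of the data must first be derived from the graphs, and lower bounds must survive averaging over nodes.

**Borrowed tools.** We use the Taylor features of [6] and the correspondence between measures and birth–death chains [12]. Counting weighted monomials is standard in approximation with infinitely many variables [5], [10]. Conformal moduli are known to control the singular values of Vandermonde matrices [3]. The main new step is a construction of activity graphs that attain the conformal bound.

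## III. Framework description

### A. Preliminaries and Notation

Let $\mathcal G_{\rm all}$ be the class of connected loopless undirected graphs with at least two nodes and positive integer edge weights. Write $P$ for the transition matrix and $R=(I+P)/2$ for its lazy version. For a range $\tau\ge2$, the *fingerprint* of a node is
$$i_v=(R^t[v,v])_{t=1}^{\tau}.$$
Let $\phi$ be the feature map of $\exp(-\|x-y\|^2/2\sigma^2)$, with reproducing kernel Hilbert space $\mathcal H$. For a graph $g$ with $n_g$ nodes, put
$$\mu_g=\frac1{n_g}\sum_v\phi(i_v),\qquad K(g,h)=\langle\mu_g,\mu_h\rangle .$$
This is the intrinsic factor of the kernel in [14]. As printed, Eq. (5) of [14] omits the exponential from this factor, which then vanishes on the diagonal and is not positive definite. We follow the accompanying text, which specifies Gaussian kernels.

**Definition 1.** *Fix a class of graphs.*

- *The margin $\gamma_N$ is the supremum of those $\gamma$ for which the class contains $g_1,\dots,g_N$ with this property: for every $y\in\{\pm1\}^N$ there are $F\in\mathcal H$ and $b\in\mathbb R$ with $\|F\|\le1$ and $y_i(\langle F,\mu_{g_i}\rangle+b)\ge\gamma$ for all $i$.*
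- *The feature dimension $D_\varepsilon$ is the least $D$ for which there are maps $\Phi,\Psi$ from the class to $\mathbb R^D$ with $|K(g,h)-\langle\Phi(g),\Psi(h)\rangle|\le\varepsilon$ for all $g,h$.*

We write $T_k$ for the Chebyshev polynomials and $p(n)$ for the number of partitions of $n$. Hardy and Ramanujan [11] proved that $\ln p(n)\sim\pi\sqrt{2n/3}$.

### B. Activity Graphs

Fix $f\ge2$. A flow is a path that starts at the host node $o$ and visits one node in each of the disjoint layers $1,\dots,f$, in order. An *activity graph* is the union of a nonempty finite multiset of flows, each edge weighted by the number of flows using it. These graphs form the class $\mathcal G_f$. *Nadege* uses $f=4$.

**Proposition 1.** *For a graph in $\mathcal G_f$, every eigenvalue of $P$ other than $\pm1$ has absolute value at most $\cos(\pi/2f)$.*

Two flows that share only $o$ attain this bound. For $f=4$ their lazy walk has the eigenvalue $0.961\ldots$, which contradicts the decay $n_ge^{-t/2}$ implied by Theorem 1 of [14]. We do not use that theorem.

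### C. Intrinsic Fingerprint

Define
$$\Gamma_t(\lambda)=\tfrac12\Big[\big(\tfrac{1+\lambda}2\big)^t+\big(\tfrac{1-\lambda}2\big)^t\Big],\qquad \Gamma=(\Gamma_t)_{t=1}^\tau .$$
In a bipartite graph the spectral measure of $P$ at $v$ is symmetric, so $i_v$ is the average of $\Gamma$ under it. The natural domain of $\Gamma$ is the lens
$$\Lambda=\{\lambda\in\mathbb C:|1+\lambda|<2,\ |1-\lambda|<2\}.$$
With AGM denoting the arithmetic–geometric mean, set
$$M(\kappa)=\frac\pi2\,\frac{\mathrm{AGM}(1,\sqrt{1-\kappa^2})}{\mathrm{AGM}(1,\kappa)},\qquad \zeta(\lambda)=\tan\Big(\frac32\arctan\frac{\lambda}{\sqrt3}\Big),$$
$$a(r)=M(\zeta(r)^2),\qquad a_f=a(\cos(\pi/2f)).$$

The function $M$ is the Grötzsch modulus [13, Ch. II]: the unit disc slit along $[0,\kappa]$ is conformally equivalent to $\{1<|z|<e^{M(\kappa)}\}$. It is strictly decreasing, and
$$M(r)\sim a(r)\sim\frac{\pi^2}{2\ln(1/(1-r))}\qquad(r\to1).\tag{1}$$
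The estimate for $a$ follows from the classical one for $M$, because $1-\zeta(r)^2=\Theta(1-r)$.

The first lemma says that the $k$-th direction of the curve $\Gamma$ has size about $e^{-ak}$.

**Lemma 1.** *Let $0<r<1$ and $a=a(r)$. There is an even holomorphic function $U$ on $\Lambda$, mapping $[0,r]$ bijectively onto $[-1,1]$, such that:*

1. *$|T_k(U)|\le e^{ak}$ on $\Lambda$.*
2. *$\Gamma=\sum_{k\ge0}c_kT_k(U)$ on $[-r,r]$, with $c_k\in\mathbb R^\tau$ and $\|c_k\|\le2\sqrt\tau e^{-ak}$.*
3. *Every bounded even holomorphic $F$ on $\Lambda$ that is real on $(-1,1)$ equals $\sum_{t\ge0}h_t\Gamma_t$ there, for a real sequence with $\|h\|_2\le2\sup|F|$.*

The next lemma is our main construction. It lets a marked node move independently in all these directions, and makes that node recognizable by
$$\xi(x)=4x_2-1,\qquad\text{for which }\ \xi(i_v)=P^2[v,v].$$

**Lemma 2.** *(Realization) Let $m\to\infty$ with $\tau/m\to\infty$ and $\tau\le e^m$. Put $a=a_f$ for the class $\mathcal G_f$, and $a=a(1-50m/\tau)$ for $\mathcal G_{\rm all}$. There is a constant $C$, depending only on the class, for which the following holds for large $m$.*

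*For every $\eta\in[e^{-m},m^{-C}]$ there are $x_*\in[0,1]^\tau$ and $h_1,\dots,h_m\in\mathbb R^\tau$ with $\|h_k\|\le Ce^{ak}$. Write $Z_k(x)=\langle h_k,x-x_*\rangle/\eta$. For every $z\in[0,m]^m$, the class contains a graph of total weight at most $e^{Cm}$ with a node $v$ such that:*

- *(a) $\|Z(i_v)-z\|_\infty\le e^{-10m}$ and $\|i_v-x_*\|\le m^C\sqrt\tau\,\eta$.*
- *(b) $1/9\le\xi(i_v)\le2/5$, while every other node has $\xi=1/2$ or $0\le\xi\le2^{-m}$.*

### D. Fingerprint Graph Kernel

A monomial with exponents $\alpha_k$ in these directions has size about $\exp(-a\sum k\alpha_k)$. The solutions of $\sum k\alpha_k=n$ are the partitions of $n$, which leads to the following bound.

**Lemma 3.** *Let $B\ge1$ and $b>0$, and let $V_0\subseteq V_1\subseteq\cdots$ be subspaces of $\mathbb R^\tau$ with $\dim V_k\le k_1+k$. Suppose every $x\in X$ satisfies $\|x\|\le\sigma B$ and $\operatorname{dist}(x,V_k)\le\sigma Be^{-bk}$ for all $k$. Put $k_0=k_1+1+\lceil(\ln B)/b\rceil$. For every integer $n\ge1$, some subspace of $\mathcal H$ of dimension at most*
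$$(2B^2+2bn+1)^{k_0}(n+1)p(n)$$
*has squared distance at most $2\exp\big(-2bn+(2b+\frac1{2b})\sqrt n\big)$ from every $\phi(x)$, $x\in X$.*

In the next two theorems, $\ell=\ln N$ in statements about $\gamma_N$, and $\ell=\sqrt{\ln(1/\varepsilon)}$ in statements about $D_\varepsilon$. The parameters $\tau$ and $\sigma$ may depend on $\ell$, and $\ell\to\infty$.

**Theorem 1.** *Fix $f\ge2$ and $c>1$. Suppose $\ln\tau+|\ln\sigma|=o(\sqrt\ell)$ and $\tau\ge\ell^c$. Then, on $\mathcal G_f$ and with $a=a_f$,*
$$\ln\frac1{\gamma_N}\sim\frac{3a}{2\pi^2}\ln^2N,\qquad \ln D_\varepsilon\sim\pi\sqrt{\frac{\ln(1/\varepsilon)}{3a}}.\tag{2}$$
*The upper bounds on $\gamma_N$ and $D_\varepsilon$ do not need the assumption $\tau\ge\ell^c$.*

**Theorem 2.** *Fix $c>1$. Suppose $\tau=\ell^{c+o(1)}$ and $|\ln\sigma|=O(\ln\ell)$. Then (2) holds on $\mathcal G_{\rm all}$ with $a=\pi^2/(2(c-1)\ln\ell)$. That is,*
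$$\ln\frac1{\gamma_N}\sim\frac{3}{4(c-1)}\frac{\ln^2N}{\ln\ln N},\qquad \ln D_\varepsilon\sim\sqrt{\frac{c-1}3\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon}.$$
*If $P$ replaces $R$ in the fingerprint, as in RetGK, the upper bounds on $\gamma_N$ and $D_\varepsilon$ hold with $a/2$ in place of $a$.*

**Theorem 3.** *Fix $f\ge2$, and suppose $\tau\ge\ln N$ and $\ln\tau=o(\sqrt{\ln N})$. Then $\gamma_N=N^{-1/2-o(1)}$ on $\mathcal G_f$ in each of these cases:*

- *the node kernel is the Laplacian kernel $e^{-\|x-y\|}$;*
- *the node kernel is Gaussian with $\sigma\le\exp(-C_f\sqrt{\ln N})$, for a suitable constant $C_f$.*

The second case shows that, for the margin in Theorem 1, the condition $|\ln\sigma|=o(\sqrt\ell)$ cannot be relaxed to $O(\sqrt\ell)$.

## IV. Evaluation of the bounds

**Constants.** For $f=4$ we have $a_4=1.3408\ldots$, so Theorem 1 gives
$$\gamma_N=N^{-(0.2037\ldots+o(1))\ln N},\qquad D_\varepsilon=e^{(1.566\ldots+o(1))\sqrt{\ln(1/\varepsilon)}}.$$

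**Approximation.** The choice $\tau=\Theta(\ln(1/\varepsilon))$, $\sigma=1/\tau$ satisfies Theorems 1 and 2. There, $\varepsilon^{-o(1)}$ features replace the $\varepsilon^{-2}$ random ones. The new map is deterministic and data-independent, and it is accurate on all pairs of graphs at once. No feature map has a smaller leading constant in the exponent.

**Discrimination.** The margin bound holds however many flows a host generates. Its exponent is attained by hosts with $N^{O(\ln\ln N)}$ flows each. Normalizing the kernel matrix, as in [14], leaves Theorems 1 and 2 unchanged.

**Scope.** These results are asymptotic and make no claim about the traces tested in [14]. The full *Nadege* kernel is $K$ times a contextual factor in $(0,1]$. Approximating $K$ therefore approximates the full kernel, but the margin limit applies to it only among hosts with equal contextual fingerprints. The margin limit also does not cover a further nonlinear kernel applied to $\mu_g$, which RetGK allows.

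## V. Conclusion and Future Work

In the stated parameter ranges, one conformal modulus and the partition function determine both the margin and the feature dimension of the Gaussian return-probability kernel. The smoothness that makes this kernel easy to compress also limits what it can separate. Open questions include the sharp constant for non-lazy walks and the behavior of the margin across the window $\ln(1/\sigma)=\Theta(\sqrt{\ln N})$.

## VI. Appendix

### Proof of Proposition 1

Consider simple random walk on $\{0,\dots,f\}$, reflected at $f$ and killed at $0$. Put $\theta_j=(2j-1)\pi/2f$ for $1\le j\le f$. Its eigenvectors are $(\sin(i\theta_j))_{i=1}^f$, with eigenvalues $r_j=\cos\theta_j$. Under the degree weights $(2,\dots,2,1)$ each has squared norm $f$, and its last entry is $\pm1$. Hence
$$\Pr[\text{the walk from }f\text{ is alive and at }f\text{ at time }t]=\frac1f\sum_jr_j^t.\tag{3}$$
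The Rayleigh quotient of this walk also gives, whenever $x_0=0$,
$$2\sum_{i=1}^fx_{i-1}x_i\le r_1\sum_{i=1}^f(x_{i-1}^2+x_i^2).$$

Let $x$ be a function on an activity graph with $x(o)=0$. Summing this inequality over the flows shows that the Rayleigh quotient of $P$ at $x$ is at most $r_1$. By the Courant–Fischer theorem, the second largest eigenvalue is at most $r_1=\cos(\pi/2f)$. The graph is bipartite, so its spectrum is symmetric. □

### Proof of Lemma 1

Let $0<\kappa<1$ and $a=M(\kappa)$. Consider the ellipse $E=\{(z+1/z)/2:1\le|z|<e^a\}$. Take its Riemann map onto the unit disc that sends $-1$ to $0$ with positive derivative. By uniqueness this map commutes with conjugation, so it sends $[-1,1]$ onto some $[0,\kappa']$. The ring $E\setminus[-1,1]$ has modulus $a$, so $\kappa'=\kappa$. Let $w$ be the inverse map.

We have $|T_k|\le e^{ak}$ on $E$. A holomorphic function bounded by $S$ on $E$ has Chebyshev coefficients bounded by $2Se^{-ak}$ [17, Thm. 8.1]. Applying this to linear functionals gives the same bound for vector-valued functions. Thus a holomorphic function of norm at most $S$ on the disc has, on $[0,\kappa]$, an expansion
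$$\sum_kc_kT_k(w),\qquad\|c_k\|\le2Se^{-ak}.\tag{4}$$
The coefficients are real if the function is real on $[0,\kappa]$.

The tangent maps the strip $|\operatorname{Re}z|<\pi/6$ conformally onto $\Lambda/\sqrt3$, and the strip $|\operatorname{Re}z|<\pi/4$ onto the disc. So $\zeta$ is an odd conformal map of $\Lambda$ onto the disc. Take $\kappa=\zeta(r)^2$ and $U=w(\zeta^2)$, which gives part 1. The function $\Gamma$ is even and has norm at most $\sqrt\tau$ on $\Lambda$. It is therefore a holomorphic function of $\zeta^2$, and (4) gives part 2.

For part 3, first let $F$ be holomorphic near $\overline\Lambda$. Cauchy's formula and evenness give $F(\lambda)=F_+(\lambda)+F_+(-\lambda)$, where $F_+$ is the Cauchy integral over the right boundary arc. Parametrize that arc by $2e^{i\theta}-1$, $|\theta|\le\pi/3$. Then
$$F_+(\lambda)=\sum_{t\ge0}g_t\Big(\frac{1+\lambda}2\Big)^t,\qquad g_t=\frac1{2\pi}\int_{-\pi/3}^{\pi/3}F(2e^{i\theta}-1)e^{-it\theta}d\theta .$$
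Bessel's inequality gives $\|g\|_2\le\sup|F|$, and we take $h=2\operatorname{Re}g$. For general $F$, apply this to $F(s\lambda)$ and take a weak limit in $\ell^2$ as $s\uparrow1$. This is valid because $(\Gamma_t(\lambda))_{t\ge0}$ is square-summable for $|\lambda|<1$. □

### Proof of Lemma 2

For $\mathcal G_f$, put $r=r_1$ and $(AF)(s)=\frac1f\sum_jF(r_js)$. For $\mathcal G_{\rm all}$, put $r=1-50m/\tau$ and let $A$ be the identity. Let $U$ be given by Lemma 1. Implicit constants depend only on the class.

**Step 1: a signed measure.** We find even functions $F_1,\dots,F_m$ with $\sup_\Lambda|F_k|=O(e^{ak})$, and points $s_1,\dots,s_G\in(0,1)$ with $G=O(m^2)$. They will have the property that, for every $z\in[0,m]^m$, some signed measure $\chi$ on $\{0,s_1,\dots,s_G\}$ satisfies
$$\int d\chi=0,\qquad\int AF_k\,d\chi=z_k,\qquad\|\chi\|_1\le m^{O(1)}.\tag{5}$$

For $\mathcal G_{\rm all}$, take $F_k=T_k(U)$ and $G=m+1$. Choose $s_i\in(0,r)$ so that the values $U(s_i)$ are the zeros of $T_{m+1}$. Give $s_i$ the mass $\frac2{m+1}\sum_kz_kT_k(U(s_i))$. Discrete orthogonality of the Chebyshev polynomials gives (5).

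For $\mathcal G_f$, fix an even $d\ge2$ with $\sum_{0<r_j<r}(r_j/r)^d\le1/4$. Take $F_k(\lambda)=\lambda^dT_k(U(\lambda))$ and $s_i=i/(G+1)$. For $y\in\mathbb R^m$, let $Y=\sum y_kT_k$. Its maximum modulus on $[-1,1]$ satisfies $\|Y\|\ge\|y\|_1/2m$.

Markov's inequality gives $|Y'|\le m^2\|Y\|$, and $s\mapsto U(rs)$ is a Lipschitz map of $[0,1]$ onto $[-1,1]$. For a suitable $G=O(m^2)$, some $s_i$ therefore has $|Y(U(rs_i))|\ge\|Y\|/2$. By the choice of $d$,
$$\Big|\sum_ky_kAF_k(s_i)\Big|\ge\frac2f(rs_i)^d\Big(\frac12-\frac14\Big)\|Y\|\ge m^{-O(1)}\|y\|_1 .$$
This holds for every $y$. By the separation theorem, the convex hull of the vectors $\pm(AF_k(s_i))_k$ contains a centered cube of side $m^{-O(1)}$. This gives the last two conditions of (5). Since $AF_k(0)=0$, a mass at $0$ gives the first.

In both cases, expand $F_k$ by Lemma 1(3), and let $h_k$ consist of the coefficients with $1\le t\le\tau$.

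**Step 2: a reversible chain.** Let $\nu_0$ have mass $1/4$ at $1$, mass $1/(8G)$ at each $s_i$, and mass $5/8$ at $0$. For large $C$ we have $\eta\|\chi\|_1\le1/(100G)$, so $\nu_0+\eta\chi$ is a probability measure. Let $\nu$ be its symmetrization about $0$. Then $\nu(\{1\})=1/8$, and the second moment of $\nu$ lies in $[1/4,\,0.385]$.

Let $J$ be the matrix of multiplication by $\lambda$ in the orthonormal polynomial basis of $L^2(\nu)$, indexed from $0$. It is tridiagonal, with positive entries next to the diagonal. Its diagonal vanishes because $\nu$ is symmetric. Moreover, $J^t[0,0]=\int\lambda^td\nu$.

The largest eigenvalue of $J$ is $1$, and its positive unit eigenvector $\psi$ has $\psi_0^2=\nu(\{1\})=1/8$. Thus $Q[q,q']=J[q,q']\psi_{q'}/\psi_q$ is a reversible chain on a path, with stationary law $\psi^2$ and $Q^t[0,0]=\int\lambda^td\nu$.

**Step 3: a graph with real weights.** For $\mathcal G_{\rm all}$, use this path with edge weights $\psi_q^2Q[q,q']$, and let $v=0$.

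For $\mathcal G_f$, give the flow $(o,(1,q_1),\dots,(f,q_f))$ the probability of $(q_1,\dots,q_f)$ under the stationary chain. Let $v=(f,0)$. By reversibility, the layer of the random walk performs a reflecting simple random walk. Given the layers, the second coordinate follows $Q$ until the walk visits $o$, and is stationary afterwards. By (3),
$$P^t[v,v]=\Big(\frac1f\sum_jr_j^t\Big)\int\lambda^td\nu+\frac{b_t}8 .$$
Here $b_t$ is the probability of being in layer $f$ at time $t$ after visiting $o$. It does not depend on $\nu$, and $b_2=0$.

In both cases $\deg(v)=1/8$ and $\xi(i_v)\in[1/8,\,0.385]$. Let $x_*$ be the fingerprint of $v$ when $\chi=0$. Then
$$i_v-x_*=\eta\int A\Gamma\,d\chi ,$$
which has norm at most $\eta\sqrt\tau\|\chi\|_1$. This integral evaluates $\Gamma$ only on $[-r,r]$, where $|\Gamma_t|\le\rho^t$ with $\rho=(1+r)/2$. The constant term of $F_k$ integrates to zero. By (5) and Cauchy–Schwarz applied to the terms $t>\tau$,
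$$|Z_k(i_v)-z_k|\le m^{O(1)}e^{am}\frac{\rho^\tau}{\sqrt{1-\rho}}\le e^{-20m}.$$
For $\mathcal G_f$, the last step uses $\tau/m\to\infty$. For $\mathcal G_{\rm all}$, it uses $a\le1$, $\rho^\tau\le e^{-25m}$ and $1/(1-\rho)\le\tau\le e^m$.

**Step 4: integer weights.** Multiply all flow weights by $W$ and round them up. For $\mathcal G_{\rm all}$, do this to the edge weights. Only $m^{O(1)}$ weights are nonzero, so rounding adds total edge weight $\Delta\le m^{O(1)}$.

Let $\deg,\deg'$ be the scaled degrees before and after rounding, and let $P'$ be the new transition matrix. Rows $u$ of $P$ and $P'$ differ in total variation by at most $(\deg'(u)-\deg(u))/\deg(u)$. Reversibility gives $P^s[v,u]\le\deg(u)/\deg(v)$. From
$$P'^t-P^t=\sum_{s<t}P^s(P'-P)P'^{\,t-1-s}$$
we obtain $|P'^t[v,v]-P^t[v,v]|\le2t\Delta/\deg(v)=16t\Delta/W$. A suitable $W=e^{O(m)}$ therefore moves $i_v$ by at most $\eta e^{-(a+20)m}$. This proves (a) and the bounds on $\xi(i_v)$.

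**Step 5: the other nodes.** Replace every node other than $v$ and $o$ by $2^m$ copies. Divide each flow, or each edge for $\mathcal G_{\rm all}$, equally among its lifts. Clearing denominators multiplies the total weight by $e^{O(m)}$.

The new walk follows the old one and chooses a uniform copy at each step. Hence $i_v$ is unchanged, and each copy has two-step return probability at most $2^{-m}$. Finally, $P^2[o,o]=1/2$ in every graph of $\mathcal G_f$, because half the degree of each first-layer node leads to $o$. This proves (b). □

### Proof of Lemma 3

Choose an orthonormal basis whose first $k_1+k$ vectors span a space containing $V_k$, for each $k$. The coordinates $z$ of $x/\sigma$ satisfy $\|z\|\le B$ and $|z_{k_0+j}|\le e^{-bj}$ for $j\ge1$. The Gaussian kernel has the features
$$\phi_\alpha(x)=e^{-\|z\|^2/2}z^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N^\tau .$$
Keep those with $\sum_{k\le k_0}\alpha_k\le2B^2+2bn$ and $\sum_{j\ge1}j\alpha_{k_0+j}\le n$. Their number obeys the stated bound.

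The numbers $\phi_\alpha(x)^2$ form the joint law of independent Poisson variables with means $z_k^2$. So the discarded squared norm is the probability that one of the two conditions fails. By Chernoff's bound, the first fails with probability at most
$$\exp\big((e-1)B^2-2B^2-2bn\big)\le e^{-2bn}.$$
With $\theta=2b(1-n^{-1/2})$, the second fails with probability at most
$$\exp\Big(-\theta n+\sum_{j\ge1}e^{-(2b-\theta)j}\Big)\le\exp\Big(-2bn+2b\sqrt n+\frac{\sqrt n}{2b}\Big).\qquad\square$$

### Proof of Theorems 1 and 2

Let $n$ be an integer, with $n=\Theta(\ell^2)$ for Theorem 1 and $n=\ell^{2+o(1)}$ for Theorem 2. We prove two claims and then deduce (2).

- **(U)** Some subspace of dimension at most $\exp((1+o(1))\pi\sqrt{2n/3})$ lies within distance $\delta=e^{-(1-o(1))an}$ of every $\phi(i_v)$, and hence of every $\mu_g$.
- **(L)** Some family of between $p(n)/2$ and $e^{o(an)}$ graphs has a Gram matrix with least eigenvalue at least $e^{-(2+o(1))an}$.

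**Claim (U) for $\mathcal G_f$.** Let $V_k=\operatorname{span}(\Gamma(1),c_0,\dots,c_{k-1})$. By Proposition 1 and Lemma 1(2), Lemma 3 applies with $b=a$, $k_1=1$ and $B=O(1+\sqrt\tau/\sigma)$. Since $\ln B=o(n^{1/4})$, the factor in front of $p(n)$ is $e^{o(\sqrt n)}$. No lower bound on $\tau$ was used.

**Claim (U) for $\mathcal G_{\rm all}$.** Every fingerprint is an average of vectors $(x^t)_{t=1}^\tau$ with $x\in[0,1]$. Put $j_0=\lceil\sqrt n/\ln^2n\rceil$, $\kappa=1-j_0/\tau$ and $b_0=M(\kappa)$. By (1), $b_0\sim a$.

On $[0,\kappa]$, use (4) with $S=\sqrt\tau$. On $[\kappa,1]$, use $x^t=\sum_i\binom ti(x-1)^i$. For $i\ge8j_0$, the $i$-th term has absolute value at most $j_0^i/i!\le e^{-i}$.

Let $W_k$ be spanned by the first $k$ coefficients in (4) and the vectors $\big(\binom ti\big)_t$ with $i<8j_0+b_0k$. Every fingerprint lies within $2\sqrt\tau e^{-b_0k}/(1-e^{-b_0})$ of $W_k$. Apply Lemma 3 with
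$$V_k=W_{\lfloor k/(1+b_0)\rfloor},\qquad k_1=8j_0+1,\qquad b=\frac{b_0}{1+b_0}\sim a,\qquad\ln B=O(\ln n).$$
Since $1/b=O(\ln n)$, the factor in front of $p(n)$ is $e^{o(\sqrt n)}$, and $\sqrt n/b=o(an)$. This proves (U).

For the non-lazy walk, $x$ ranges over $[-1,1]$. Replace $V_k$ by the sum of $V_{\lfloor k/2\rfloor}$ and its image under the isometry $\operatorname{diag}((-1)^t)$. This doubles $k_1$ and halves $b$, which gives (U) with $a/2$.

**Claim (L): the graphs.** Put $m=\lceil\sqrt n\ln n\rceil$ and
$$\mathcal I=\Big\{\alpha\in\mathbb N^m:\sum_kk\alpha_k\le n,\ \sum_k\alpha_k\le m\Big\}.$$
This set is downward closed and has at most $4^m=e^{o(an)}$ elements. By Erdős and Lehner [7], all but $o(p(n))$ partitions of $n$ have at most $\sqrt n\ln n$ parts. By conjugation, the same bound holds for the largest part. Thus $|\mathcal I|\ge p(n)/2$ for large $n$.

Put $\Xi=\ln n+\ln\tau+|\ln\sigma|$. In both theorems $\Xi=o(n^{1/4})$, $m\Xi=o(an)$ and $\tau/m\to\infty$. So Lemma 2 applies with $\eta=\min(\sigma,1)m^{-C}/\sqrt\tau$. By (1), its exponent is $(1+o(1))a$, and we also denote it by $a$. For $\alpha\in\mathcal I$, let $g_\alpha$ be the graph obtained from $z=\alpha$, and let $x_\alpha$ be its marked fingerprint. Then $\|x_\alpha-x_*\|\le\sigma$.

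**Claim (L): test functions.** Using products of binomial coefficients over the coordinates, define for $\beta\in\mathcal I$
$$L_\beta(z)=\sum_{\alpha'\in\mathcal I,\ \alpha'\ge\beta}(-1)^{|\alpha'-\beta|}\binom{\alpha'}\beta\binom z{\alpha'} .$$
Binomial inversion gives $L_\beta(\alpha)=\mathbb 1_{\alpha=\beta}$ on $\mathcal I$.

For complex $z$ with $\|z-\alpha\|_\infty\le1$, we have $\big|\binom z{\alpha'}\big|\le\binom{\alpha+\alpha'}{\alpha'}\le4^m$, so $|L_\beta(z)|\le32^m$. The Schwarz lemma on a complex line through $\alpha$, together with Lemma 2(a), gives
$$|L_\beta(Z(x_\alpha))-\mathbb 1_{\alpha=\beta}|\le2\cdot32^me^{-10m}\le e^{-6m}.\tag{6}$$
Now set
$$\omega(x)=e^{-\|x-x_*\|^2/2\sigma^2}\,\xi(x)^m\big(\tfrac12-\xi(x)\big),\qquad H_\beta=\omega\cdot L_\beta(Z).$$

To bound $\|H_\beta\|$, write $y=x-x_*$. The feature map $e^{-\|y\|^2/2\sigma^2}\bigoplus_jy^{\otimes j}/(\sigma^j\sqrt{j!})$ shows, on expanding the product, that
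$$\Big\|e^{-\|y\|^2/2\sigma^2}\prod_{i=1}^j(b_i+\langle u_i,y\rangle)\Big\|_{\mathcal H}\le\sqrt{j!}\prod_{i=1}^j(|b_i|+\sigma\|u_i\|).$$
The function $H_\beta$ is a sum of at most $4^m$ such terms, with coefficients of size at most $2^m$ and $j\le2m+1$. A factor $Z_k-i$ contributes at most $e^{ak+O(\Xi)}$, and a factor from $\omega$ at most $e^{O(\Xi)}$. Since $\sum k\alpha'_k\le n$,
$$\|H_\beta\|\le e^{an+O(m\Xi)}=e^{(1+o(1))an}.\tag{7}$$

**Claim (L): averaging over nodes.** At the marked node, $\omega(x_\alpha)\ge e^{-1/2}9^{-m}/10$. At a node with $\xi=1/2$, the function $H_\beta$ vanishes. At each remaining node, $|\omega|\le2^{-m^2}$ and $|Z_k|\le e^{ak+O(\Xi)}$, so $|H_\beta|\le2^{-m^2}e^{O(n)}$.

There are $e^{O(m)}$ nodes, and $m^2\ge n\ln^2n$. So the unmarked nodes contribute at most $e^{-6m}\omega(x_\alpha)$ in total. With (6),
$$\langle\mu_{g_\alpha},H_\beta\rangle=\frac{\omega(x_\alpha)}{n_{g_\alpha}}\big(\mathbb 1_{\alpha=\beta}+E_{\alpha\beta}\big),\qquad|E_{\alpha\beta}|\le2e^{-6m}.$$
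As $|\mathcal I|\le4^m$, the operator norm of $E$ is at most $1/2$. The matrix on the left therefore has least singular value at least $e^{-O(m)}$. For every unit vector $u$, some $\beta$ then satisfies $|\langle\sum u_\alpha\mu_{g_\alpha},H_\beta\rangle|\ge e^{-O(m)}$. By (7), $\|\sum u_\alpha\mu_{g_\alpha}\|\ge e^{-(1+o(1))an}$. This proves (L).

**The margin.** Fix $\theta\in(0,1)$ and take $n=\lfloor(1-\theta)\,3\ln^2N/(2\pi^2)\rfloor$. The subspace in (U) has dimension at most $N-2$. By Radon's theorem, any $N$ graphs split into two groups whose projected embeddings have intersecting convex hulls. The unprojected hulls are within $2\delta$ of each other, so $\gamma_N\le\delta$.

With $1+\theta$ in place of $1-\theta$, Claim (L) supplies $N$ graphs whose Gram matrix $\mathbf K$ has least eigenvalue $\lambda\ge e^{-(2+o(1))an}$. Each labelling $y$ has an interpolant of squared norm $y^T\mathbf K^{-1}y\le N/\lambda$. Hence
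$$\gamma_N\ge\sqrt{\lambda/N}.\tag{8}$$
Since $\ln N=o(an)$, letting $\theta\to0$ gives the first formula in (2).

**The feature dimension.** Take $n=\lfloor(1+\theta)\ln(1/\varepsilon)/(2a)\rfloor$. Projecting onto the subspace in (U) changes each kernel value by at most $\delta^2\le\varepsilon$.

With $1-\theta$ instead, the least eigenvalue in (L) exceeds $\varepsilon|\mathcal I|$. Every entrywise $\varepsilon$-approximation of that Gram matrix is then nonsingular, so $D_\varepsilon\ge p(n)/2$. Letting $\theta\to0$ gives the second formula. □

**Normalization.** Let $D$ be the dimension in (U), and let $S_g=n_g^{-1}\sum_v\phi(i_v)\otimes\phi(i_v)$. Its trace on that subspace is at least $1/2$. Node kernel values lie in $[0,1]$, so $\|\mu_g\|^2\ge\|S_g\|_{\rm HS}^2\ge1/(4D)$. Replacing $\mu_g$ by $\mu_g/\|\mu_g\|$ thus multiplies $\delta$ by at most $2\sqrt D=e^{o(an)}$. It cannot decrease the least eigenvalue in (L), because $\|\mu_g\|\le1$. Both theorems therefore hold for the normalized kernel.

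### Proof of Theorem 3

For the upper bound, form $\lfloor N/2\rfloor$ pairs of graphs and give each pair opposite labels at random. All embeddings have norm at most $1$, so for some choice the signed sum of the paired embeddings has norm $O(\sqrt N)$. Adding their margin inequalities cancels the offset and gives $\gamma_N=O(N^{-1/2})$.

For the lower bound, apply Lemma 2 with $m=\lceil\sqrt{\ln N}\rceil$ and $\eta=m^{-C}$. The grid $e^{-m}\mathbb Z^m\cap[0,1]^m$ has at least $N$ points. Choose $N$ of them, obtaining graphs $g_i$ with $e^{O(m)}$ nodes and marked fingerprints $x_i$. By (a) and (b), each $x_i$ is at distance at least $\delta_0=e^{-O(m)}$ from the fingerprint of every other node of these graphs.

Let $\sigma\le\sigma_0=\delta_0/\sqrt{6\ln N}$. The Gaussian kernel is at most $N^{-3}$ on all those pairs. For a unit vector $u$, the function $F=\sum u_j\phi(x_j)$ therefore satisfies $\|F\|^2\le2$ and
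$$\Big\langle\sum_iu_i\mu_{g_i},F\Big\rangle\ge\min_i\frac1{n_{g_i}}-N^{-2}\ge e^{-O(m)}.$$
So the Gram matrix has least eigenvalue at least $e^{-O(m)}$, uniformly in $\sigma\le\sigma_0$. By (8), this proves the Gaussian case.

For a standard normal variable $X$ and $s\ge0$, we have $e^{-s}=\mathbb E\exp(-s^2/2X^2)$. The Laplacian Gram matrix is thus the average of the Gaussian Gram matrices with $\sigma=|X|$, all of which are positive semidefinite. Its least eigenvalue is at least $\Pr[|X|\le\sigma_0]\,e^{-O(m)}=e^{-O(m)}$. Applying (8) again gives $\gamma_N\ge N^{-1/2}e^{-O(\sqrt{\ln N})}$. □
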